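# On the Advantage over Random Retained by Orderings with $k$ Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We determine how much of the advantage over random in* MAX ACYCLIC SUBGRAPH *survives when the vertices may be sorted into only $k$ levels. For weighted directed graphs on $n$ vertices and all $3\le k\le n$, the worst-case surviving fraction is $c_k/(\ln n+O(1))$, where $c_k=\frac{k}{2\pi}\sum_{j\ge1}\sin(2\pi j/k)/j^2$. We also show that the best factor in the cut norm inequality of Charikar, Makarychev and Makarychev is $\frac{\pi}{2K}\ln n+O(1)$, where $K$ is Catalan's constant. As applications, we find the leading constant in the Boolean discrepancy of Greater-Than, and prove that its public-coin one-way communication complexity on $N$-bit inputs with error $\varepsilon\le 1/2$ is $(1-2\varepsilon)N+O(1)$.*

## 1 Introduction

This paper is about coarse solutions to MAX ACYCLIC SUBGRAPH, in which many vertices share a position.

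**Definition 1.1.** *A $k$-level ordering of a weighted directed graph $G=(V,E)$ is a map $f$ from $V$ to a linearly ordered set with at most $k$ elements. An edge $(u,v)$ is forward if $f(u)<f(v)$ and backward if $f(u)>f(v)$. The gain of $f$ is the forward weight minus the backward weight, divided by the total weight $|E|$.*

Breaking ties at random turns an ordering with gain $\delta$ into a permutation whose forward edges have expected weight $(1+\delta)|E|/2$. Thus the gain measures the advantage over a random permutation.

Charikar, Makarychev and Makarychev [4] approximate the largest gain within a factor $O(\log n)$, and their algorithm uses only three levels. Its analysis compares the sum of the entries above the diagonal of a skew-symmetric matrix with the cut norm of the matrix. They place the largest ratio of these quantities between $(1/\pi-o(1))\ln n$ and $(8/\pi+o(1))\ln n$. They attribute the logarithm to the number of distance scales in a permutation, and they propose using several scales at once.

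Additional levels give access to additional scales. The following quantity records what they are worth.

**Definition 1.2.** *Let $R_k(n)$ be the largest ratio between the best gain of a permutation and the best gain of a $k$-level ordering, over weighted directed graphs on $n$ vertices with nonzero best gain.*

Contracting each level to a vertex and applying the results of [4] gives $R_k(n)=\Omega(\log n/\log k)$. Guruswami, Manokaran and Raghavendra [7] used this gap between permutations and orderings with few levels to show that beating the random permutation is Unique-Games-hard; see also [6]. Related constructions, for fixed $k$, appear in the work of Reiher, Rödl, Sales and Schacht [11] on ordered graphs.

In analysis, the logarithmic growth of triangular truncation goes back to Kwapień and Pełczyński [8]. Leading constants are known in settings governed by Hilbert space norms. Angelos, Cowen and Narayan [2] found the constant for the operator norm. Srinivasan and Yehudayoff [12] showed that the $n\times n$ Greater-Than matrix has discrepancy $(1+o(1))\pi/(2\ln n)$ against complex vectors, which determines the usual Boolean discrepancy up to a constant factor. To our knowledge, the leading constants for the cut norm, for Boolean discrepancy and for $R_k(n)$ had not been found.

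**Our Results.** For $0\le t\le 1$ and $k\ge3$, put
$$\Lambda(t)=-\int_0^t\ln(2\sin\pi s)\,ds=\frac1{2\pi}\sum_{j\ge1}\frac{\sin 2\pi jt}{j^2},\qquad c_k=k\,\Lambda(1/k).$$
Then $c_3\approx0.323$ and $c_4=2K/\pi\approx0.583$, where $K=1-3^{-2}+5^{-2}-\cdots$. In general $c_k=\ln k+1-\ln 2\pi+O(k^{-2})$. The number $\pi c_k$ is the volume of the ideal hyperbolic pyramid over a regular $k$-gon (see [9]), although our proofs use no hyperbolic geometry.

**Theorem 1.3.** *There is an absolute constant $C$ such that for all $3\le k\le n$,*
$$\frac{\ln n-1}{c_k}\le\frac{c_n}{c_k}\le R_k(n)\le\frac{\ln n+C}{c_k}.$$

In other words, $k$ levels capture $c_k$ of the $\ln n+O(1)$ scales. One weighted graph gives the lower bound for all $k$ simultaneously. With $\ln n-O(\ln\ln n)$ in the numerator, it can be taken unweighted and acyclic (Corollary 4.5).

For an $n\times n$ matrix $W$, write $S^+(W)=\sum_{u<v}W(u,v)$ and $W(A,B)=\sum_{u\in A,v\in B}W(u,v)$. The cut norm $\|W\|_C$ is the maximum of $|W(A,B)|$ over all $A,B$. Let $\|W\|_D$ be the maximum over disjoint $A,B$.

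**Theorem 1.4.** *For $n\ge3$, with maxima over nonzero real skew-symmetric $n\times n$ matrices,*
$$\frac{\pi}{2K}(\ln n-1)\le\max_W\frac{|S^+(W)|}{\|W\|_C}\le\frac{\pi}{2K}\ln(4n),\qquad \frac{\ln n-1}{c_3}\le\max_W\frac{|S^+(W)|}{\|W\|_D}\le\frac{\ln(3n)}{c_3}.$$

So the right leading constant in Theorems 3.1 and 4.1 of [4] is $\pi/(2K)\approx1.715$. If the algorithm of [4] is handed the best disjoint pair $A,B$, its worst-case ratio is $(\ln n)/c_3+O(1)$, where $1/c_3\approx3.095$. These limits concern the form of the output and hold regardless of running time. The upper bound in Theorem 1.3 is existential, since we round an optimal permutation.

Our last theorem concerns the function $\mathrm{GT}(u,v)$ on $[n]\times[n]$, equal to $1$ if $v>u$ and to $-1$ otherwise. Let
$$\mathrm{disc}_\pm(n)=\min_\mu\ \max_{x,y\in\{\pm1\}^n}\ \sum_{u,v}\mu(u,v)\,\mathrm{GT}(u,v)\,x_uy_v,$$
where $\mu$ ranges over probability distributions. The rectangle discrepancy $\mathrm{disc}_\square(n)$ is defined in the same way, with $x,y\in\{0,1\}^n$ and the absolute value of the sum.

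**Theorem 1.5.** *(a) For $n\ge3$,*
$$\frac{4K}{\pi\ln(8n)}\le\mathrm{disc}_\pm(n)\le\frac{4K}{\pi\ln n},\qquad\text{and}\qquad\mathrm{disc}_\square(n)=(1+o(1))\frac{K}{\pi\ln n}.$$
*(b) Let $n=2^N$ and $0\le\varepsilon\le1/2$. The public-coin one-way communication complexity of $\mathrm{GT}$ with worst-case error $\varepsilon$ lies between $(1-2\varepsilon)N-3$ and $(1-2\varepsilon)N+O(1)$. The implied constant is absolute.*

For comparison, the standard reduction from Augmented Index (see [10]) gives a lower bound of about $(1-h_2(\varepsilon))N$, where $h_2$ is the binary entropy. At error $1/3$ this is $0.082N$, while the truth is $N/3+O(1)$.

Section 2 gives a periodic rounding that is optimal for fixed $k$. Section 3 refines it so that the error term no longer depends on $k$. Section 4 constructs the matching examples, using a theorem of Stein and Weiss [13] on conjugate functions. Section 5 treats Greater-Than. Routine facts about $\Lambda$ are proved in the Appendix.

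## 2 Rounding to $k$ Levels

Let $V=[n]$ and $W(u,v)=\mathrm{weight}(u,v)-\mathrm{weight}(v,u)$. Every real skew-symmetric matrix arises in this way. The gain of $f$ is $\mathrm{val}(W,f)/|E|$, where
$$\mathrm{val}(W,f)=\sum_{u<v}W(u,v)\,\mathrm{sgn}(f(v)-f(u)).$$
Let $\mathrm{opt}_k(W)$ be the largest value of a $k$-level ordering. Reversing the levels negates the value, so $|\mathrm{val}(W,f)|\le\mathrm{opt}_k(W)$ for every such ordering.

We also use a cyclic version of the value. Define $\sigma_k$ on $\mathbb Z_k=\{0,\dots,k-1\}$ by $\sigma_k(0)=0$ and $\sigma_k(j)=1-2j/k$ for $0<j<k$. If $r\in\mathbb Z_k$ is uniformly random, then for $a,b\in\{0,\dots,k-1\}$,
$$\mathbb E\,\mathrm{sgn}\big(((b+r)\bmod k)-((a+r)\bmod k)\big)=\sigma_k(b-a)=\mathrm{sgn}(b-a)-\frac{2(b-a)}k.\tag{1}$$
Indeed, if $a<b$, exactly $b-a$ of the $k$ shifts reverse the pair. Put
$$\mathrm{cyc}_k(W)=\max_{f:V\to\mathbb Z_k}\sum_{u<v}W(u,v)\,\sigma_k(f(v)-f(u)),\qquad\|W\|_{\infty\to1}=\max_{x,y\in[-1,1]^n}x^TWy.$$
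Since $\sigma_k$ is odd, $\mathrm{cyc}_k(W)$ bounds the absolute value of the first sum as well. The second maximum is attained at sign vectors.

**Lemma 2.1.** *Every skew-symmetric $W$ satisfies $\mathrm{cyc}_k(W)\le\mathrm{opt}_k(W)$, and*
$$\mathrm{cyc}_3(W)\le\|W\|_D\le\mathrm{opt}_3(W),\qquad \tfrac14\|W\|_{\infty\to1}=\mathrm{cyc}_4(W)\le\|W\|_C\le\mathrm{opt}_4(W).$$

*Proof.* The first claim follows from (1). A map to $\mathbb Z_3$ with level sets $A_0,A_1,A_2$ has cyclic value $\frac13(W(A_0,A_1)+W(A_1,A_2)+W(A_2,A_0))\le\|W\|_D$.

For $k=4$, identify $f(u)=0,1,2,3$ with $(x_u,y_u)=(1,1),(-1,1),(-1,-1),(1,-1)$. Then $4\sigma_4(f(v)-f(u))=x_uy_v-x_vy_u$, so the cyclic value of $f$ is $x^TWy/4$. Splitting rows and columns by sign, as in [1], gives $x^TWy\le4\|W\|_C$.

Finally, given $A$ and $B$, list the sets $A\setminus B$, $A\cap B$, $B\setminus A$ in this order. Put the remaining vertices first or last with equal probability. Since $W(A\cap B,A\cap B)=0$, the expected value is $W(A,B)$. This uses four levels. For disjoint $A,B$ it uses three, and is the rounding of [4]. ∎

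### 2.1 Overview of the Argument

Wind the optimal permutation around a circle with period $1/\theta$, and cut the circle into $k$ equal arcs. Edges much shorter than $1/(k\theta)$ are usually tied, and edges much longer than $1/\theta$ are scrambled. The ordering therefore serves a window of about $\ln k$ scales. If $\theta$ is chosen with density $d\theta/\theta$, every edge receives exactly the same bias. Exactness matters because $W$ may have entries of both signs above the diagonal.

To pass over all $\ln n$ scales, the window has to travel a distance of $\ln n+\ln k$. This is good enough for fixed $k$. The extra $\ln k$ arises because the window sticks out at both ends of its path, where it wastes levels. In Section 3 we combine a partial window at the long end with one at the short end in a single ordering.

### 2.2 Periodic Rounding

Periodic sampling of positions is already the basis of the analysis in [4]. We use step functions in place of sines. For $\theta>0$ and uniformly random $\tau\in[0,1)$, let
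$$f_\theta(v)=\lfloor k(\theta v+\tau)\rfloor\bmod k.$$
Let $g$ be the odd $1$-periodic function with
$$g(x)=\min(kx,1)-2x\qquad(0\le x\le1/2).$$
It interpolates linearly between the values $g(j/k)=\sigma_k(j)$.

Let $d=v-u>0$. Modulo $k$, the difference $f_\theta(v)-f_\theta(u)$ is an unbiased rounding of $k\theta d$ to a neighboring integer. The distribution of $f_\theta$ is invariant under adding a constant modulo $k$. Hence, by (1),
$$\mathbb E\,\mathrm{sgn}(f_\theta(v)-f_\theta(u))=\mathbb E\,\sigma_k(f_\theta(v)-f_\theta(u))=g(\theta d).\tag{2}$$
By a change of variable and Lemma 6.2, for every $d>0$,
$$\int_0^\infty g(\theta d)\,\frac{d\theta}{\theta}=c_k.\tag{3}$$

**Lemma 2.2.** *For $k\ge3$, $n\ge2$ and every skew-symmetric $n\times n$ matrix $W$,*
$$c_k\,|S^+(W)|\le\ln(kn)\,\mathrm{cyc}_k(W).$$

*Proof.* Let $\Phi(\theta)=\sum_{u<v}W(u,v)\,g(\theta(v-u))$. By (2), this is the expected cyclic value of $f_\theta$. A constant map has cyclic value zero, and $f_\theta$ is nonconstant with probability at most $kn\theta$. Therefore
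$$|\Phi(\theta)|\le\min(1,kn\theta)\,\mathrm{cyc}_k(W).$$
The function $\Phi$ is odd, $1$-periodic and Lipschitz. By (3) and Lemma 6.2,
$$c_kS^+(W)=\int_0^\infty\Phi(\theta)\frac{d\theta}\theta=\int_0^{1/2}\Phi(\theta)\,\pi\cot(\pi\theta)\,d\theta.$$
Write $m=kn\ge6$. Using $\pi\theta\cot\pi\theta\le1$ and $m\sin(\pi/m)\ge3>e$, we get
$$\int_0^{1/2}\min(1,m\theta)\,\pi\cot(\pi\theta)\,d\theta\le1-\ln\sin\frac\pi m\le\ln m.\qquad∎$$

## 3 A Bound Uniform in the Number of Levels

This section replaces $\ln(kn)$ by $\ln n+O(1)$, with $\mathrm{opt}_k$ in place of $\mathrm{cyc}_k$.

**Theorem 3.1.** *There is an absolute constant $C$ such that for $3\le k\le n$ and every skew-symmetric $n\times n$ matrix $W$,*
$$c_k\,|S^+(W)|\le(\ln n+C)\,\mathrm{opt}_k(W).$$

For $k<9$ this follows from Lemmas 2.1 and 2.2. Assume from now on that $9\le k\le n$, and set $q=k/9$.

A *kernel* is a real function $\kappa$ on $\{1,\dots,n-1\}$. Its *cost* is the least $\lambda$ such that
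$$\Big|\sum_{u<v}W(u,v)\,\kappa(v-u)\Big|\le\lambda\,\mathrm{opt}_k(W)$$
for all skew-symmetric $W$. Cost is homogeneous and satisfies the triangle inequality. We have to show that the constant kernel $c_k$ costs at most $\ln n+O(1)$.

A random ordering $f$ *realizes* $\kappa$ if $\mathbb E\,\mathrm{sgn}(f(v)-f(u))=\kappa(v-u)$ for all $u<v$. A kernel realized with at most $k$ levels costs at most $1$. By (2), this applies to $g(\theta d)$. The next lemma supplies further examples. Put
$$P(x)=\min(x,1),\qquad Q(x)=\max(1-x,0)^2.$$

**Lemma 3.2.** *Let $s,L\ge1$ be real.*

*(a) The kernel $P(sd/n)$ is realized with at most $3s$ levels.*

*(b) The kernel $Q(d/L)$ is realized with at most $3L$ levels.*

*(c) If $s\le q$, the following kernel is realized with at most $k$ levels:*
$$\kappa_s(d)=P\Big(\frac{sd}n\Big)+\Big(1-\frac{sd}n\Big)Q\Big(\frac{sd}q\Big).$$

*Proof.* (a) Take $f_1(v)=\lfloor sv/n+\tau\rfloor$ with $\tau$ uniform in $[0,1)$. This map is nondecreasing and takes at most $s+2\le3s$ values. It separates a pair at distance $d$ with probability $P(sd/n)$.

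(b) Group the vertices into blocks according to $\lfloor v/L+\tau'\rfloor$, with $\tau'$ uniform in $[0,1)$. Independently, choose $M\in\{\lfloor2L\rfloor,\lceil2L\rceil\}$ so that $\mathbb E[1/M]=1/(2L)$. Note that $L\le M\le3L$. Give each block an independent uniform shift $r\in\mathbb Z_M$, and let $f_2(v)=(v+r)\bmod M$ on that block.

A pair in different blocks has expected sign zero. A pair at distance $d$ shares a block with probability $\max(1-d/L,0)$. In that case $d<M$, and by (1) its expected sign is $\mathbb E[1-2d/M]=1-d/L$.

(c) Take $L=q/s$, choose $f_1$ and $f_2$ independently, and order the vertices lexicographically by $(f_1,f_2)$. This uses at most $9sL=k$ levels and realizes $P(sd/n)+(1-P(sd/n))Q(sd/q)$. Whenever $Q(sd/q)\ne0$ we have $sd<q<n$, so $P(sd/n)=sd/n$. ∎

**Remark 3.1.** Part (c) keeps the coarse and the fine part of a position and discards the middle. A similar deletion of digits underlies Valiant's depth reduction [14]. The random shifts make the discarded scales contribute zero in expectation.

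**Lemma 3.3.** *Let $\varphi:[0,\infty)\to\mathbb R$ be locally absolutely continuous, with $|\varphi(x)|,|\varphi'(x)|\le C_0/(1+x)$ almost everywhere. Then the kernel $\varphi(d/q)$ costs $O(C_0)$.*

*Proof.* As in [4], a sine kernel is a bilinear form:
$$\sum_{u<v}W(u,v)\sin\xi(v-u)=\sum_{u,v}W(u,v)\cos(\xi u)\sin(\xi v).$$
By Lemma 2.1, the kernel $\sin\xi d$ therefore costs at most $4$ for every real $\xi$.

Let $\varphi_0=\varphi-\varphi(0)Q$, extended to an odd function on $\mathbb R$. It is Lipschitz, because $\varphi_0(0)=0$. Both $\varphi_0$ and $\varphi_0'$ have $L^2$ norm $O(C_0)$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\int|\hat\varphi_0|\le\Big(\int\frac{d\xi}{1+\xi^2}\Big)^{1/2}\Big(\int(1+\xi^2)|\hat\varphi_0(\xi)|^2d\xi\Big)^{1/2}=O(C_0).$$
Fourier inversion gives $\varphi_0(x)=\int_0^\infty a(\xi)\sin(\xi x)\,d\xi$ for all $x$, with $\int|a|=O(C_0)$. So $\varphi_0(d/q)$ costs $O(C_0)$. The kernel $Q(d/q)$ costs at most $1$ by Lemma 3.2(b). ∎

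*Proof of Theorem 3.1.* By Lemma 3.2(c), the kernel $J(d)=\int_1^q\kappa_s(d)\,ds/s$ costs at most $\ln q$. Substitute $x=sd/q$ in the second term of $\kappa_s$. Since $d\ge 1$ and $Q$ vanishes on $[1,\infty)$,
$$J(d)=\int_1^qP\Big(\frac{sd}n\Big)\frac{ds}s+\int_{d/q}^\infty\Big(\frac1x-\frac qn\Big)Q(x)\,dx.\tag{4}$$

Now split the integral (3) at $\theta=1/(9n)$ and at $\theta=1/q$. In the first range, $g(\theta d)=P(k\theta d)-2\theta d$. With $s=kn\theta$, this range contributes
$$\int_0^qP\Big(\frac{sd}n\Big)\frac{ds}s-\frac{2d}{9n}=\int_1^qP\Big(\frac{sd}n\Big)\frac{ds}s+\frac{7d}{9n}.$$
The last range contributes $\int_{d/q}^\infty g(x)\,dx/x$. Let $\tilde g(x)=1-2x$ on $[0,1/2]$ and $\tilde g(x)=g(x)$ for $x>1/2$. The two functions agree on $[1/k,\infty)$, and $d/q>1/k$, so we may replace $g$ by $\tilde g$ in that integral. Comparing with (4), we obtain the identity
$$c_k=J(d)+\int_{1/(9n)}^{1/q}g(\theta d)\frac{d\theta}\theta+\frac{7d}{9n}+\varphi\Big(\frac dq\Big),\tag{5}$$
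where
$$\varphi(x)=\int_x^\infty\Big(\frac{\tilde g(y)-Q(y)}y+\frac qn\,Q(y)\Big)dy.$$

On $[0,1/2]$ we have $\tilde g(y)-Q(y)=-y^2$. Hence the integrand is $O(1/(1+y))$ on $(0,\infty)$, uniformly in $k$ and $n$. For $y\ge1$ it equals $g(y)/y$. The function $g$ is periodic with mean zero and $|g|\le1$, so it has an antiderivative bounded by $1$. Integration by parts gives $|\varphi(x)|\le2/x$ for $x\ge1$. Thus Lemma 3.3 applies with an absolute constant $C_0$.

The kernel $d/n=P(d/n)$ costs at most $1$ by Lemma 3.2(a). The four terms of (5) together cost at most
$$\ln q+\ln\frac{9n}q+\frac79+O(1)=\ln n+O(1).\qquad∎$$

## 4 Lower Bound

Our example lives on the circle $\mathbb R/\mathbb Z$. For disjoint finite unions of arcs $A$ and $B$, define
$$I(A,B)=\int_A\int_B\pi\cot\pi(y-x)\,dy\,dx.$$
The integral converges absolutely, and $I(B,A)=-I(A,B)$. Let $X_u=[\frac{u-1}n,\frac un)$. Define the skew-symmetric matrix $T_n$ by $T_n(u,v)=I(X_u,X_v)$ for $u\ne v$ and $T_n(u,u)=0$.

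**Theorem 4.1.** *For all $n,k\ge3$, we have $S^+(T_n)=c_n$ and $\mathrm{opt}_k(T_n)\le c_k$.*

The proof rests on the fact that, among pairs of sets with given measures, two adjacent arcs maximize $I$. This follows from the theorem of Stein and Weiss [13] that the distribution of the conjugate function of $1_A$ depends only on the measure of $A$. We need that statement on the complement of $A$, and we include a proof by the classical method of Boole [3].

**Lemma 4.2.** *Let $A,B\subset\mathbb R/\mathbb Z$ be disjoint finite unions of arcs, with measures $a$ and $b$. Then*
$$I(A,B)\le\int_0^b\ln\frac{\sin\pi(a+t)}{\sin\pi t}\,dt=\Lambda(a)+\Lambda(b)-\Lambda(a+b).$$
*Equality holds for $A=[0,a)$ and $B=[a,a+b)$.*

*Proof.* We may assume $0<a<1$. Up to finitely many points, $A$ is a union of arcs $[\alpha_j,\beta_j]$ with
$$\alpha_1<\beta_1<\dots<\alpha_m<\beta_m<\alpha_{m+1}=\alpha_1+1.$$
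For $y$ outside these arcs, let
$$h(y)=\int_A\pi\cot\pi(y-x)\,dx=\ln\prod_{j=1}^m\frac{\sin\pi(y-\alpha_j)}{\sin\pi(y-\beta_j)}.$$
Each factor is positive, and $I(A,B)=\int_Bh$. Since $h'(y)=-\int_A\pi^2\sin^{-2}\pi(y-x)\,dx<0$, the function $h$ decreases strictly from $+\infty$ to $-\infty$ on each gap $(\beta_j,\alpha_{j+1})$.

Fix $s>0$, and let $y_j$ be the point of the $j$-th gap at which $h=\ln s$. The set where $h>\ln s$ has measure $\ell=\sum_j(y_j-\beta_j)\in(0,1)$. Put $z=e^{2\pi iy}$, $p_j=e^{2\pi i\alpha_j}$, $r_j=e^{2\pi i\beta_j}$ and $\omega=e^{\pi ia}$. Then
$$e^{h(y)}=\omega\prod_j\frac{z-p_j}{z-r_j}.$$
So the $m$ distinct numbers $e^{2\pi iy_j}$ are the roots of $\omega\prod_j(z-p_j)-s\prod_j(z-r_j)$. The leading coefficient $\omega-s$ is nonzero because $\omega$ is not real. Taking the product of the roots, and using $\prod_jp_j=\omega^{-2}\prod_jr_j$, we find
$$e^{2\pi i\ell}=\frac{\bar\omega-s}{\omega-s}.$$

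Hence $\ell$ depends only on $a$ and $s$. On the complement of $A$, the function $h$ therefore has the same distribution as it does when $A=[0,a]$. In that case $h(a+t)=h_0(t)$, where
$$h_0(t)=\ln\frac{\sin\pi(a+t)}{\sin\pi t},\qquad 0<t<1-a,$$
and $h_0$ is decreasing. Thus $h_0$ is the decreasing rearrangement of $h$, and $\int_Bh\le\int_0^bh_0$. Adjacent arcs give equality. ∎

*Proof of Theorem 4.1.* Given $f:[n]\to[k]$, let $A_j$ be the union of the cells $X_u$ with $f(u)=j$. Put $U_j=A_1\cup\dots\cup A_j$ and $U_0=\emptyset$. By Lemma 4.2,
$$\mathrm{val}(T_n,f)=\sum_{j=1}^kI(U_{j-1},A_j)\le\sum_{j=1}^k\big(\Lambda(|U_{j-1}|)+\Lambda(|A_j|)-\Lambda(|U_j|)\big)=\sum_{j=1}^k\Lambda(|A_j|).$$
The last step telescopes and uses $\Lambda(0)=\Lambda(1)=0$. By Lemma 6.3, the right side is at most $c_k$. For $k=n$ and $f(u)=u$, every application of Lemma 4.2 is an equality, so $S^+(T_n)=n\Lambda(1/n)=c_n$. ∎

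*Proof of Theorems 1.3 and 1.4.* If the vertices are numbered along an optimal permutation, its value is $S^+(W)$. So Theorem 3.1 gives the upper bound in Theorem 1.3. Lemmas 2.1 and 2.2, with $k=4$ and $k=3$, give the upper bounds in Theorem 1.4.

For the lower bounds, take $W=T_n$. Theorem 4.1 and Lemma 2.1 give $\mathrm{opt}_k(T_n)\le c_k$, $\|T_n\|_C\le c_4$ and $\|T_n\|_D\le c_3$. On the other hand, $S^+(T_n)=c_n\ge\ln n-1$ by Lemma 6.1. ∎

The graph of $T_n$ has weights and cycles. To remove the cycles, we magnify a short arc of the circle. Define the skew-symmetric $n\times n$ matrix $H_n$ by
$$H_n(u,v)=\int_{X_u}\int_{X_v}\frac{dy\,dx}{y-x}=\lim_{L\to\infty}L\cdot T_{Ln}(u,v)\qquad(u\ne v),\tag{6}$$
where the cells are now intervals of the real line. The limit holds because $\frac\pi L\cot\frac{\pi t}L-\frac1t\to0$ uniformly for $0<|t|\le1$.

For adjacent intervals of lengths $a$ and $b$, the double integral of $1/(y-x)$ equals
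$$\psi(a,b)=\int_0^b\ln\Big(1+\frac at\Big)dt=(a+b)\ln(a+b)-a\ln a-b\ln b.$$
Telescoping gives $S^+(H_n)=\ln n$. For $d=v-u>0$ we have $0<H_n(u,v)\le2/(nd)$. Indeed, the entry is $(2\ln2)/n$ for $d=1$, and at most $1/(n(d-1))$ for $d\ge2$.

**Lemma 4.3.** *For every $k\ge3$, we have $\mathrm{cyc}_k(H_n)\le c_k$.*

*Proof.* Fix $f:[n]\to\mathbb Z_k$. Cut $[Ln]$ into $L$ consecutive blocks of length $n$. On each block, place a copy of $f$ shifted by an independent uniform element of $\mathbb Z_k$. Pairs in different blocks have expected sign zero, and the entries of $T_{Ln}$ depend only on $v-u$. By (1) and Theorem 4.1,
$$L\sum_{1\le u<v\le n}T_{Ln}(u,v)\,\sigma_k(f(v)-f(u))\le c_k.$$
Let $L\to\infty$. ∎

**Lemma 4.4.** *For all $A,B\subset[n]$ with $|A|=an>0$, we have $|H_n(A,B)|\le a\ln(2e/a)$.*

*Proof.* The function $\sin(\pi t)/t$ decreases on $(0,1)$, so the bound in Lemma 4.2 is at most $\psi(a,b)$. The function $\psi$ is symmetric and homogeneous of degree one. By (6), disjoint sets $A',B'\subset[n]$ therefore satisfy $|H_n(A',B')|\le\psi(|A'|/n,|B'|/n)$.

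By skew-symmetry,
$$H_n(A,B)=H_n(A,B\setminus A)+H_n(A\setminus B,A\cap B).$$
In absolute value, the first term is at most $\psi(a,1-a)\le a\ln(1/a)+a$. The second is at most $\max_t\psi(t,a-t)=a\ln2$. ∎

**Corollary 4.5.** *For every sufficiently large $n$, there is a simple unweighted acyclic graph on $n$ vertices in which, for every $k\ge3$, every $k$-level ordering has gain at most*
$$\frac{c_k}{\ln n-O(\ln\ln n)}.$$
*The implied constant is absolute.*

*Proof.* Set
$$b=\lceil\ln^7n\rceil,\qquad n_0=\lfloor n/b\rfloor,\qquad M=\lfloor n_0/\ln n\rfloor,\qquad w=n_0-M+1.$$
Build a weighted graph on $[n_0]$ as follows. For each $0\le t<w$ and $1\le u<v\le M$, add weight $H_M(u,v)$ to the edge $(t+u,t+v)$. This graph is acyclic and has total weight $w\ln M$. Each edge has weight at most $M\cdot2/M=2$.

Let $f:[n_0]\to\{0,\dots,k-1\}$. By (1) and Lemma 4.3, its value is at most
$$wc_k+\frac2k\sum_{1\le u<v\le M}H_M(u,v)\sum_{t=0}^{w-1}\big(f(t+v)-f(t+u)\big).$$
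The inner sum equals $\sum_{j=u}^{v-1}(f(w+j)-f(j))\le k(v-u)$. So the value is at most $wc_k+2M$, and the gain is at most
$$\frac{c_k+2M/w}{\ln M}=\frac{c_k+O(1/\ln n)}{\ln n-O(\ln\ln n)}.\tag{7}$$

Replace each vertex by $b$ copies, and divide the weight of each edge evenly among its $b^2$ copies. The bound (7) persists, as one sees by choosing a random copy of each vertex. Add isolated vertices to reach $n$ vertices. Each edge now carries an $O(1/(nb))$ fraction of the total weight.

Let $\eta=1/\ln^2n$. Sample $m=\lceil4n\ln^5n\rceil$ edges independently, in proportion to their weights. By Hoeffding's inequality, the gain of a fixed ordering on the sample exceeds its true gain by more than $\eta$ with probability at most $e^{-m\eta^2/2}\le n^{-2n}$. Every ordering is represented by one of the $n^n$ maps $[n]\to[n]$. So with probability $1-o(1)$ this happens for no ordering.

The expected number of repeated samples is $O(m^2/(nb))=O(\eta m)$. By Markov's inequality, some sample has both the property above and only $O(\eta m)$ repetitions. Deleting the repetitions changes every gain by $O(\eta)$. Since $c_k>1/4$, the bound (7) plus $O(\eta)$ has the stated form. ∎

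## 5 The Greater-Than Function

We now deduce Theorem 1.5. Given a distribution $\mu$ on $[n]\times[n]$, define a skew-symmetric matrix on $[2n]$ by
$$W_\mu(2u,2v-1)=-W_\mu(2v-1,2u)=\mu(u,v)\,\mathrm{GT}(u,v),$$
with all other entries zero. Since $\mathrm{GT}(u,v)=\mathrm{sgn}(2v-1-2u)$, we have $S^+(W_\mu)=1$.

*Proof of Theorem 1.5(a).* Let $\delta$ be the discrepancy of $\mathrm{GT}$ under $\mu$ against sign vectors. The matrix $W_\mu$ consists of two off-diagonal blocks, so $\|W_\mu\|_{\infty\to1}\le2\delta$. Lemmas 2.1 and 2.2 give $c_4\le\ln(8n)\,\delta/2$. Hence $\mathrm{disc}_\pm(n)\ge2c_4/\ln(8n)$.

Conversely, let $\mu(u,v)=|H_n(u,v)|/(2\ln n)$. Then the entrywise product $\mu\cdot\mathrm{GT}$ equals $H_n/(2\ln n)$. By Lemmas 2.1 and 4.3, $\|H_n\|_{\infty\to1}\le4c_4$. Hence $\mathrm{disc}_\pm(n)\le2c_4/\ln n$. Recall that $2c_4=4K/\pi$.

For rectangles, the lower bound follows from $\mathrm{disc}_\square(n)\ge\mathrm{disc}_\pm(n)/4$. For the upper bound, let $W$ be the matrix of the graph in Corollary 4.5, with the vertices in topological order. Take $\mu(u,v)=|W(u,v)|/(2|E|)$. Then
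$$\mathrm{disc}_\square(n)\le\frac{\|W\|_C}{2|E|}\le\frac{\mathrm{opt}_4(W)}{2|E|}\le(1+o(1))\frac{c_4}{2\ln n}.\qquad∎$$

*Proof of Theorem 1.5(b).* Suppose that Alice, holding $u$, sends $b$ bits to Bob, holding $v$. Fix all the coins. The messages partition $[n]$ into at most $2^b$ sets $A_i$, of sizes $a_in$. On message $i$, Bob answers $1$ on some set $B_i$ and $-1$ elsewhere. By Lemma 4.4 and the entropy bound $\sum_ia_i\ln(1/a_i)\le b\ln2$, his answer $p(u,v)$ satisfies
$$\sum_{u,v}H_n(u,v)\,p(u,v)=\sum_i\big(H_n(A_i,B_i)-H_n(A_i,[n]\setminus B_i)\big)\le2b\ln2+2\ln(2e).$$
If the error is at most $\varepsilon$ on every input, the left side averages to at least $2(1-2\varepsilon)\ln n$ over the coins. Thus $b\ge(1-2\varepsilon)N-\log_2(2e)$, and $\log_2(2e)<3$.

For the upper bound, let $C\ge0$ be the constant of Theorem 3.1. By Lemma 6.1, there is an integer $b\ge2$ with $b\le(1-2\varepsilon)N+O(1)$ such that $k=2^b$ satisfies
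$$c_k\ge(1-2\varepsilon)(\ln(2n)+C).$$
If $k\ge n$, Alice sends her input. Otherwise, Theorem 3.1 gives for every $\mu$ a map $f:[2n]\to[k]$ with
$$\mathbb E_{(u,v)\sim\mu}\big[\mathrm{GT}(u,v)\,\mathrm{sgn}(f(2v-1)-f(2u))\big]=\mathrm{val}(W_\mu,f)\ge1-2\varepsilon.$$
By the minimax theorem, some distribution over maps $f$ achieves this bound in expectation on every input $(u,v)$. The players sample $f$ with public coins, and Alice sends $f(2u)$. Bob answers $\mathrm{sgn}(f(2v-1)-f(2u))$, or a random sign in case of a tie. He is correct with probability at least $1-\varepsilon$. ∎

**Remark 5.1.** Bob uses his input only through $f(2v-1)$. The upper bound therefore also holds, per player, for public-coin simultaneous messages to a referee.

## 6 Appendix

Here we collect the elementary facts about $\Lambda$ used above. Its series comes from integrating $-\ln(2\sin\pi t)=\sum_{j\ge1}\cos(2\pi jt)/j$. The series shows that
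$$\Lambda(0)=\Lambda(1/2)=\Lambda(1)=0,\qquad\Lambda(1-t)=-\Lambda(t),\qquad\Lambda(1/4)=\frac K{2\pi}.$$
Catalan's constant is familiar in the theory of conjugate functions. For instance, $\pi/(4c_4)=\pi^2/(8K)$ is the sharp weak type constant found by Davis [5].

**Lemma 6.1.** *For $k\ge3$, we have $0\le c_k-(\ln k+1-\ln2\pi)\le O(k^{-2})$. In particular, $c_k\ge\ln k-0.84>1/4$.*

*Proof.* We have $-k\int_0^{1/k}\ln(2\pi s)\,ds=\ln k+1-\ln2\pi$. The difference is the average of $\ln(\pi s/\sin\pi s)$ over $[0,1/k]$. This function is nonnegative and $O(s^2)$ on $[0,1/3]$. ∎

**Lemma 6.2.** *If $\Phi$ is odd, $1$-periodic and Lipschitz, then*
$$\int_0^\infty\Phi(\theta)\frac{d\theta}\theta=\int_0^{1/2}\Phi(\theta)\,\pi\cot(\pi\theta)\,d\theta,$$
*where the left side is an improper integral. For $\Phi=g$, both sides equal $c_k$.*

*Proof.* For an integer $m\ge1$, periodicity and oddness give
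$$\int_0^{m+1/2}\Phi(\theta)\frac{d\theta}\theta=\int_0^{1/2}\Phi(\theta)\Big(\frac1\theta+\sum_{j=1}^m\Big(\frac1{\theta+j}+\frac1{\theta-j}\Big)\Big)d\theta.$$
The sum over $j$ converges uniformly on $(0,1/2]$ to $\pi\cot\pi\theta-1/\theta$. Moving the upper limit by at most $1$ changes the left side by $O(1/m)$. This proves the identity.

For $\Phi=g$, integrate by parts against $\ln(2\sin\pi\theta)$. The boundary terms vanish. Since $g'=k\cdot1_{[0,1/k]}-2$ almost everywhere on $[0,1/2]$, the result is $k\Lambda(1/k)-2\Lambda(1/2)=c_k$. ∎

**Lemma 6.3.** *If $k\ge3$ and $a_1,\dots,a_k\ge0$ sum to $1$, then $\sum_j\Lambda(a_j)\le c_k$.*

*Proof.* Since $\Lambda''(t)=-\pi\cot\pi t$, the function $\Lambda$ is concave on $[0,1/2]$. If all $a_j\le1/2$, the claim is Jensen's inequality.

Otherwise, say $a_1=1-b$ with $b<1/2$. Applying Jensen's inequality to the other terms bounds the sum by
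$$F(b)=(k-1)\,\Lambda\Big(\frac b{k-1}\Big)-\Lambda(b).$$
On $(0,1/2]$ we have $F'(b)=\ln\big(\sin\pi b\,/\sin\frac{\pi b}{k-1}\big)>0$. So the sum is at most $F(1/2)$. This is the value of the sum at $(\frac12,\frac1{2(k-1)},\dots,\frac1{2(k-1)})$, which is at most $c_k$ by the first case. ∎
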